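# How Short Can a Bayesian Truth Serum Be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a question with $M$ answers, the Bayesian Truth Serum (BTS) asks each respondent for his answer and for $M-1$ numbers. We study how many numbers are needed to obtain the same equilibrium payoffs. There are infinitely many respondents, they share a finitely supported prior that the planner does not know, and different types have different posteriors. The numbers requested must be continuous functions of the respondent's own posterior. If every answer has positive frequency in every state, one number suffices for every $M$, and our rule gives the BTS payoffs in all of its strict equilibria. If only $L\ge2$ answers are guaranteed to occur in each state, the minimum lies between $M-2L+2$ and $\max(M-2L,0)+36\sqrt L$. It stays bounded as $M$ grows when $L/M$ is at least a fixed constant above $1/2$. With no guarantee at all, the minimum is exactly $M-1$.

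**Key words:** Bayesian Truth Serum, mechanism implementation, ranking experts, message space dimension, Borsuk–Ulam theorem

## 1 Introduction

Suppose a planner puts a question with $M$ possible answers to a large population of Bayesian respondents, whose common prior she does not know. The Bayesian Truth Serum of Prelec (2004) asks each of them to answer and to forecast the frequencies of all the answers. Honesty is a strict equilibrium. In it, a respondent receives the logarithm of his posterior probability of the true state, minus the population average of these logarithms. In particular, respondents are ranked by their posteriors.

Cvitanić, Prelec, Radas and Šikić (2020), henceforth CPRS, give conditions under which equilibrium payoffs must take this logarithmic form. They also raise the problem of implementing payoffs with the simplest possible questionnaire, and recommend BTS on that ground. However, BTS requires $M-1$ numbers from each respondent. Can the same payoffs be obtained with fewer? If so, with how few?

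The answer depends on how much disagreement the planner can count on. Suppose that at least $L$ of the $M$ answers have positive frequency in each state. The planner knows $L$, but not which answers will occur. Let $d(M,L)$ be the least number of real numbers per respondent with which the logarithmic payoffs can be implemented. We work with infinitely many respondents, finitely many states and distinct posteriors, and we require the numbers to depend continuously on the respondent's own posterior.

Our first result says

$$\text{all answers occur}\ \Longrightarrow\ \text{one number suffices.}$$

This covers the positive posteriors on which CPRS define their payoff systems. The scoring rule is explicit, and every strict equilibrium gives the BTS payoffs.

Our main theorem says

$$d(M,L)=(M-2L)^+ +O(\sqrt L),$$

with an absolute implied constant. There is thus a threshold at one half of the answers. If $L=\lceil\theta M\rceil$, the length is asymptotic to $(1-2\theta)M$ for $0<\theta<1/2$. For $\theta>1/2$ we show that it is at most $28/(2\theta-1)$. We also find exact values at both ends:

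| Guarantee | $d(M,L)$ |
|---|---|
| $L=M$ | $1$ |
| $(4M-1)/5\le L<M$ | $2$ |
| $L=1$ | $M-1$ |

The lower bound behind the threshold holds even if the planner wants only the ranking by posteriors, and even if the respondents are honest without being paid.

**Relationship to existing literature.** We know of no earlier implementation of these payoffs, for all priors with positive frequencies, that is shorter than BTS, and of no earlier lower bound. The small-population serums of Witkowski and Parkes (2012) and Radanovic and Faltings (2013) keep the full forecast. Baillon (2017) simplifies the task for binary questions. Choice-matching (Cvitanić, Prelec, Riley and Tereick 2019) can replace the forecast by another question, provided that question separates the types, but it does not aim at ranking by posteriors. Hosseini, Mandal, Shah and Shi (2021) use coarser forecasts, and Chen, Mueller-Frank and Pai (2021) collect forecasts from only some respondents. Both papers seek to recover the truth rather than to implement given payoffs.

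Counting continuous real messages goes back to Mount and Reiter (1974) and Abelson (1980). For a single forecaster, the analogous notion is elicitation complexity (Lambert, Pennock and Shoham 2008; Frongillo and Kash 2021).

Several of our tools are borrowed. Recovering type probabilities from pairs of forecasts is part of the BTS method; see also Prelec, Seung and McCoy (2017). The identities behind our one-number questions are known in statistics from bridge sampling (Meng and Wong 1996) and length-biased sampling (Cox 1969). Connectivity plays a similar role in Vardi (1985). The upper bounds use fault-tolerant expanders (Alon and Chung 1988) and the encoding of a polynomial by values and derivatives (Rosenbloom and Tsfasman 1997). The main lower bound combines the lemma of Gale (1956) with the Borsuk–Ulam theorem, as in Bárány's (1978) proof of Kneser's conjecture. Haviv (2019) obtains related dimension bounds for graphs.

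Section 2 sets out the model. Section 3 states the bounds, Section 4 gives the scoring rules, and Section 5 concludes. Appendix A proves the upper bounds and Appendix B the lower bounds.

## 2 Model, Definitions and Assumptions

### 2.1 The model

We use the implementation setting of CPRS. There are countably infinitely many risk-neutral respondents, with types in $[M]=\{1,\dots,M\}$, $M\ge2$. A respondent's type is his honest answer.

A *state* is a probability vector $x=(x_1,\dots,x_M)$. The *prior* $P$ is a finitely supported distribution of a random state $X$. Given $X$, the types are i.i.d. with law $X$. The prior is common knowledge among the respondents. The planner knows neither its states nor their number.

The type probabilities and the posteriors are

$$s_k=E[X_k],\qquad z_k(x)=\frac{P(x)\,x_k}{s_k}.\tag{2.1}$$

**Assumption 2.1** All the $s_k$ are positive, and the distributions $z_1,\dots,z_M$ are distinct.

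We call such priors *admissible*. Two types have the same posterior exactly when the corresponding coordinates of $X$ are proportional.

Let $A(x)=\{k:x_k>0\}$ be the *support* of the state $x$. For $1\le L\le M$, let $\mathcal P_L$ be the class of admissible priors all of whose states satisfy $|A(x)|\ge L$.

### 2.2 Questionnaires and equilibrium payoffs

**Definition 2.1** A *questionnaire of length $d$* is a family of maps $\Gamma_1,\dots,\Gamma_M$. The map $\Gamma_k$ assigns a point of $\mathbb R^d$ to each finitely supported distribution on $\{x:x_k>0\}$. It is continuous on the simplex of distributions over any fixed finite set of states. The *honest response* of type $k$ is $(k,\Gamma_k(z_k))$.

The follow-up questions may thus depend on the answer given. They may ask for the expectation of any function of the frequencies, continuous or not, or for nonlinear features of the posterior. Continuity in the probabilities prevents packing several numbers into the digits of one. The definition does not allow asking directly for the common prior, a device that CPRS also set aside as impractical.

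A *scoring rule* assigns a real score to each response $(k,a)$, given the responses of the others. Strategies are pure. An equilibrium is *strict* if every type of every respondent loses in expectation from any change of answer, of numbers, or of both.

The budget-balanced logarithmic payoffs are, for $k\in A(x)$,

$$F_k(x)=\log z_k(x)-\sum_{j\in A(x)}x_j\log z_j(x)=\log\frac{x_k}{s_k}-\sum_{j\in A(x)}x_j\log\frac{x_j}{s_j}.\tag{2.2}$$

These are the equilibrium payoffs of BTS. The last expression does not change if all the $s_j$, $j\in A(x)$, are multiplied by one constant.

**Definition 2.2** A questionnaire and a scoring rule *implement logarithmic payoffs* on $\mathcal P_L$ if, for every prior in $\mathcal P_L$, honesty is a strict equilibrium and almost surely gives the scores (2.2). The least length for which this is possible is $d(M,L)$.

**Lemma 2.1** *Suppose a questionnaire and a scoring rule implement logarithmic payoffs on $\mathcal P_L$. Let $P,\tilde P\in\mathcal P_L$ share a state $x$, and suppose each type in $A(x)$ has the same honest response under both. Then $s$ and $\tilde s$ are proportional on $A(x)$.*

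**Proof:** Given the state $x$, the sequence of responses has the same law under both priors, and hence so do the scores. By (2.2), $F_k(x)-F_j(x)=\log(x_k/x_j)-\log(s_k/s_j)$ for $k,j\in A(x)$. ∎

## 3 Possible questionnaire lengths

### 3.1 Forecast questionnaires

A *forecast questionnaire* asks a respondent who answers $k$ for his expectation of $V_k(X)$, where $V_k$ is a bounded function with values in $\mathbb R^d$. By (2.1), his honest forecast $\alpha_k$ satisfies

$$s_k\alpha_k=E[X_kV_k(X)],\tag{3.1}$$

where the product is zero when $X_k=0$. Types that are asked fewer than $d$ questions report zeros in the remaining coordinates.

**Definition 3.1** A forecast questionnaire is *$L$-identifying* if it has the following property. Let $P,\tilde P$ be admissible, and let $A$ be the support of a state of $P$, with $|A|\ge L$. If $\alpha_k=\tilde\alpha_k$ for all $k\in A$, then $\lambda_k:=\tilde s_k/s_k$ is constant on $A$.

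By (3.1), the hypothesis $\alpha_k=\tilde\alpha_k$ can be written as

$$\tilde E[X_kV_k(X)]=\lambda_k\,E[X_kV_k(X)],\qquad k\in A.\tag{3.2}$$

Proposition 4.1 below shows that every $L$-identifying questionnaire implements logarithmic payoffs on $\mathcal P_L$.

**Example 3.1 (Pair questions.)** The *pair question* $\{k,j\}$ asks type $k$ to forecast $x_j$, and type $j$ to forecast $x_k$. If $k,j\in A$, then $E[X_kX_j]>0$, and (3.2) gives

$$\lambda_kE[X_kX_j]=\tilde E[X_kX_j]=\lambda_jE[X_kX_j].$$

Hence $\lambda_k=\lambda_j$. The BTS questionnaire consists of all pair questions, so it is $1$-identifying, with length $M-1$.

**Example 3.2 (One number.)** Ask each respondent to forecast the size of the smallest group relative to his own:

$$V_k(x)=\frac{\min_jx_j}{x_k}.\tag{3.3}$$

Then $\alpha_k=E[\min_jX_j]/s_k$. The numerator is the same for all types, and it is positive if some state has full support. This questionnaire is therefore $M$-identifying.

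For instance, let the states $(0.6,0.3,0.1)$ and $(0.2,0.3,0.5)$ be equally likely. The honest forecasts are $3/8$, $1/2$ and $1/2$. In the first state the products $x_k\alpha_k$ are $0.225$, $0.15$ and $0.05$. They are proportional to the posteriors of that state, which are $3/4$, $1/2$ and $1/6$.

### 3.2 How many numbers are needed?

**Theorem 3.1** *Let $M\ge2$ and $1\le L\le M$. The least length $d(M,L)$ of Definition 2.2 satisfies the following.*

*(i) $d(M,M)=1$ and $d(M,1)=M-1$.*

*(ii) If $L\ge2$, then*

$$M-2L+2\ \le\ d(M,L)\ \le\ (M-2L)^++36\sqrt L .$$

*(iii) If $L>M/2$, then $d(M,L)\le 28M/(2L-M)$.*

*(iv) If $M\ge3$ and $L<M$, then $d(M,L)\ge2$. Equality holds if also $L\ge(4M-1)/5$.*

The proof is in the appendices. To see why the upper bounds need more than Example 3.1, note that a graph in which every set of $L\ge2$ vertices is connected has all degrees at least $M-L+1$. We therefore use a sparse graph of pair questions, which connects most of the types that are present. Further questions encode a single polynomial. If the connected types form a majority of all types, the planner can interpolate this polynomial from their reports. Its values then give her the probabilities of the remaining types.

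### 3.3 Ranking by posteriors

The planner may care only about the order of the respondents. Say that a procedure for assigning scores *misranks* if some respondent has a strictly higher posterior of the true state than another, but does not receive a strictly higher score.

**Theorem 3.2** *Consider a questionnaire of length $d<\min\{M-1,\,M-2L+2\}$. There are two priors in $\mathcal P_L$ under which each type has the same honest response, and which have the following property. Every procedure based on the honest responses, randomized or not, misranks with probability at least $1/11$ under one of the two priors.*

Here is the intuition. Suppose the other types split into two camps that never occur together, while type $M$ occurs with both. Members of a camp are certain that their own camp is present. Only type $M$ can tell the planner the relative prior weight of the camps, and she needs this weight to rank. When $L$ is well below $M/2$, there is a high-dimensional sphere of such splits. A short continuous report must confuse some split with the one in which the weights are exchanged.

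## 4 Implementation

Identification does not by itself give incentives. A respondent who changes his answer also changes the question he is asked, and he may forecast the new quantity better, by his own lights, than the type he imitates. We show that the logarithmic payoff outweighs this gain.

### 4.1 Implementing an identifying questionnaire

Take an $L$-identifying questionnaire. Rescale it so that the range of each $V_k$ has Euclidean diameter at most one.

As in BTS, scores depend on limiting averages over the first $n$ respondents, as $n\to\infty$. Let $\bar x$ be the vector of answer frequencies. For $j\in A(\bar x)$, let $\bar a_j$ and $\bar\ell_j$ be the averages of $a$ and of $|a-V_j(\bar x)|^2$ among those who answer $j$. If one of these limits fails to exist as a finite number, everybody receives zero. No single respondent affects the limits.

Suppose $|A(\bar x)|\ge L$, and some admissible prior has a state with support $A(\bar x)$ and honest forecasts $\bar a_j$, $j\in A(\bar x)$. Let $\hat s$ be its vector of type probabilities, restricted to $A(\bar x)$ and normalized. By Definition 3.1, $\hat s$ does not depend on the prior chosen. In all other cases, let $\hat s$ be uniform. Put

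$$\hat F_k=\log\frac{\bar x_k}{\hat s_k}-\sum_{j\in A(\bar x)}\bar x_j\log\frac{\bar x_j}{\hat s_j}.$$

The score of the response $(k,a)$ is

$$f(k,a)=\begin{cases}\hat F_k-|a-V_k(\bar x)|^2+\bar\ell_k,&\bar x_k>0,\\[2pt] \min_{j\in A(\bar x)}\hat F_j-2,&\bar x_k=0.\end{cases}\tag{4.1}$$

**Proposition 4.1** *An $L$-identifying questionnaire, scored by (4.1), implements logarithmic payoffs on $\mathcal P_L$.*

**Proof:** Suppose the others are honest. In state $x$ we almost surely have $\bar x=x$, $\hat F_k=F_k(x)$ and $\bar\ell_k=|\alpha_k-V_k(x)|^2$. An honest respondent therefore receives (2.2).

Let type $j$ respond $(k,a)$, and let $\pi$ be the probability he assigns to $\{x_k=0\}$. On that event he loses at least $2$ relative to honesty, which settles the case $\pi=1$. If $\pi<1$, let $z$ be $z_j$ conditioned on $\{x_k>0\}$, and put

$$\beta=\sum_xz(x)V_k(x),\qquad D=\sum_xz(x)\log\frac{z(x)}{z_k(x)}.$$

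Since $F_k-F_j=\log(z_k/z_j)$, his expected gain is at most

$$-2\pi+(1-\pi)\left[-\log(1-\pi)-D+|\alpha_k-\beta|^2-|a-\beta|^2\right].$$

The vectors $\alpha_k$ and $\beta$ are the means of $V_k$ under $z_k$ and $z$. By the bound on the diameter, $|\alpha_k-\beta|$ is at most the total variation distance between $z_k$ and $z$. Pinsker's inequality bounds the square of that distance by $D/2$. Also, $-(1-\pi)\log(1-\pi)\le\pi$. The gain is therefore at most

$$-\pi-(1-\pi)\left[D/2+|a-\beta|^2\right].\tag{4.2}$$

This is negative unless $\pi=0$, $z_j=z_k$ and $a=\beta$. By Assumption 2.1, these conditions hold only for the honest response. ∎

### 4.2 A truth serum with one number

For the question (3.3), the rule has a closed form. Responses are pairs $(k,a)$ with $a\in(0,1]$, and the score is

$$f(k,a)=\log(\bar x_k\bar a_k)-\sum_{j=1}^M\bar x_j\log(\bar x_j\bar a_j)-\Big(a-\frac{\min_j\bar x_j}{\bar x_k}\Big)^2+\bar\ell_k.\tag{4.3}$$

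On $\mathcal P_M$ all answers occur under honest play, so we can treat unused answers differently than in (4.1). If the frequencies exist and some are zero, an answer of frequency zero earns $1$ and every other answer earns $0$. In any other case in which (4.3) is undefined, everybody receives $0$.

**Theorem 4.1** *For every $M\ge2$ and every prior in $\mathcal P_M$, honesty is a strict equilibrium under (4.3). Every strict equilibrium is honest play after a relabeling of the answers, and gives the payoffs (2.2).*

**Proof:** Under honest play, $\bar a_j$ is proportional to $1/s_j$. Then (4.3) agrees with (4.1) for every response, and Proposition 4.1 gives the first claim.

For the second claim we adapt the uniqueness argument that CPRS give for BTS. Fix a strict equilibrium. Given the state, the responses are independent. By Kolmogorov's zero–one law, the existence and the values of the limiting averages are almost surely determined by the state. The expected score of a response thus depends on the respondent only through his type. Best responses are unique, so all respondents of one type respond alike.

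If two types give the same answer, some answer is unused in every state. Switching to it raises the score from $0$ to $1$. Hence the map from types to answers is a permutation.

The answers are therefore truthful for a relabeled prior, which is again in $\mathcal P_M$. In (4.3), only the squared error depends on the respondent's own number. He must therefore report the honest forecast for the relabeled prior. Finally, (2.2) does not depend on the labels. ∎

**Remark 4.1** Under BTS, type $j$ loses the relative entropy of $z_j$ with respect to $z_k$ by answering $k$. By (4.2) with $\pi=0$, he loses at least half as much under (4.3).

### 4.3 When the planner does not know the answers

CPRS assume that the planner knows $M$. A variant of the one-number serum dispenses with this, if scores of $-\infty$ are allowed out of equilibrium. Ask for an answer $k$ and for a forecast $b>0$ of $1/x_k$: "One person in how many will give your answer?" On $\mathcal P_M$, the honest forecast is $1/s_k$.

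Let $\bar b_k$ be the average forecast among those who answer $k$. Give the score

$$\log\big(1+b(\bar x_k-1/\bar b_k)\big)-(b-\bar b_k)^2-\sum_{j\in A(\bar x)}\bar x_j\log(\bar x_j\bar b_j).\tag{4.4}$$

The score is $-\infty$ if $\bar x_k=0$ or the expression is undefined. Its first term is the logarithmic wealth (Kelly 1956) of someone who starts with one unit and buys $b$ shares of an asset paying $\bar x_k$, at price $1/\bar b_k$. Baillon (2017) uses such assets for binary questions.

**Proposition 4.2** *For every $M\ge2$ and every prior in $\mathcal P_M$, honesty is a strict equilibrium under (4.4) and gives the payoffs (2.2).*

**Proof:** With $b=\bar b_k=1/s_k$, (4.4) reduces to (2.2). Let type $j$ respond $(k,b)$ while the others are honest, and put $Y=1+b(X_k-s_k)$. We may assume that $k\in[M]$ and that $Y>0$ in every state, since otherwise he expects $-\infty$. Jensen's inequality gives

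$$\sum_xz_j(x)\log\frac{Y(x)}{x_j/s_j}\le\log E[Y]=0.$$

If $b\ne1/s_k$, the quadratic term makes the deviation strictly unprofitable. If $b=1/s_k$ and $k\ne j$, Jensen's inequality is strict because $z_k\ne z_j$. ∎

This rule does not exclude equilibria in which different types give the same answer.

## 5 Conclusions

Among questionnaires that depend continuously on the respondent's posterior, BTS has optimal length if any set of answers may be absent. If all answers occur, one number gives the same payoffs, and strict equilibrium remains unique up to relabeling. In between, the optimal length is $(M-2L)^+$ up to $O(\sqrt L)$.

We have not determined whether the term $\sqrt L$ is needed. In particular, for even $M$ we do not know whether $d(M,M/2)$ is bounded. For $L<M$ our rules make honesty a strict equilibrium, but we do not claim that it is the only one. All the results concern an infinite population. Finally, we count numbers and not mental effort: the questions of Sections 4.2 and 4.3 are easy to state, whereas the polynomial questions below are mainly of theoretical interest.

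## 6 Appendix A: Upper bounds

By Proposition 4.1, it suffices to construct $L$-identifying questionnaires. Examples 3.1 and 3.2 give the upper bounds in Theorem 3.1 (i). Throughout this appendix, $P$, $\tilde P$, $A$ and $\lambda$ are as in Definition 3.1, and (3.2) holds.

### 6.1 Polynomial questions

For $S\subset[M]$ and $1\le m\le|S|$, define a polynomial in $y$ by

$$p_x(y)=\sum_{C\subset S,\ |C|=m}\ \prod_{j\in C}x_j\prod_{j\in S\setminus C}(y-j)^2 .$$

Let $k\in S$. The terms with $k\notin C$ have a double zero at $y=k$, and the other terms contain the factor $x_k$. Hence $p_x(k)/x_k$ and $p_x'(k)/x_k$ are polynomials in $x$, where the prime denotes the derivative in $y$. The *$(S,m)$-question* asks each type $k\in S$ to forecast these two quantities.

Put $p=E[p_X]$ and $\tilde p=\tilde E[p_X]$. Both have degree at most $2(|S|-m)$. By (3.2),

$$\tilde p(k)=\lambda_kp(k),\qquad\tilde p'(k)=\lambda_kp'(k),\qquad k\in A\cap S.\tag{6.1}$$

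Moreover,

$$|A\cap S|\ge m\quad\Longrightarrow\quad p(k)>0\ \text{ for all }k\in A\cap S.\tag{6.2}$$

Indeed, all the terms of $p(k)$ are nonnegative, and any term with $k\in C\subset A\cap S$ is positive.

**Proof of the upper bound in Theorem 3.1 (iv):** Use the $([M],L)$-question, which has length two. Let $r=M-L\ge1$. The polynomials $p$ and $\tilde p$ have degree at most $2r$. In $\tilde p'p-\tilde pp'$ the terms of degree $4r-1$ cancel, so its degree is at most $4r-2$.

By (6.1), this polynomial vanishes on $A$. The hypothesis $L\ge(4M-1)/5$ means $L\ge4r-1$, so it vanishes identically. Thus $\tilde p/p$ is constant. By (6.1) and (6.2), $\lambda$ is constant on $A$. ∎

We call the $(S,m)$-question with $m=\lfloor|S|/2\rfloor+1$ the *majority question on $S$*.

**Lemma 6.1** *Suppose the questionnaire includes the majority question on $S$. If $\lambda=c$ on a set $G\subset A\cap S$ with $|G|>|S|/2$, then $\lambda=c$ on $A\cap S$.*

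**Proof:** By (6.1), $\tilde p-cp$ has a double zero at each point of $G$. Its degree is at most $2(|S|-m)<2m\le2|G|$, so $\tilde p=cp$. Now apply (6.1) and (6.2). ∎

### 6.2 A sparse graph

The following is a standard expansion argument.

**Lemma 6.2** *Let $L\le b$ and $0<t\le L/3$. There is a graph on $b$ vertices, with degrees at most $2\lceil2b^2/(tL)\rceil$, in which every set of at least $L$ vertices contains a connected subset of more than $L-t$ vertices.*

**Proof:** Take $\lceil2b^2/(tL)\rceil$ independent uniform permutations of the vertices, and join each vertex to its images. The bound on the degrees is immediate.

Suppose some set of exactly $L$ vertices induces only components of size at most $L-t$. Then some union $U$ of these components has $t\le|U|\le L-t$. To see this, take a single component if one has size at least $t$. Otherwise, add components until the size first reaches $t$; it is then below $2t\le L-t$. Let $U'$ be the rest of the set. No edge joins $U$ to $U'$, and $|U||U'|\ge t(L-t)\ge2tL/3$.

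For a fixed disjoint pair $(U,U')$, one permutation maps no point of $U$ into $U'$ with probability at most

$$(1-|U'|/b)^{|U|}\le e^{-|U||U'|/b}.$$

If $|U||U'|\ge2tL/3$, all the permutations do so with probability at most $e^{-4b/3}$. There are at most $3^b$ pairs, and $3<e^{4/3}$. Hence some choice of permutations leaves no such pair without an edge. ∎

**Proof of Theorem 3.1 (iii):** Apply Lemma 6.2 with $b=M$ and $t=(2L-M)/3$. Ask the pair questions along the edges of the graph, and the majority question on $[M]$.

By Example 3.1, $\lambda$ is constant on a subset of $A$ of size greater than $L-t=(L+M)/3>M/2$. By Lemma 6.1, it is constant on $A$. Since $L>M/2$, the length is at most

$$2\left\lceil\frac{6M^2}{(2L-M)L}\right\rceil+2\le\frac{24M}{2L-M}+4\le\frac{28M}{2L-M}.\qquad∎$$

### 6.3 The general construction

**Proof of the upper bound in Theorem 3.1 (ii):** If $L<324$, then $2L<36\sqrt L$, and the BTS questionnaire is short enough. Assume $L\ge324$, and put $t=6\sqrt L\le L/3$.

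*Case 1: $M\le4L$.* Place the types on a cycle. Cut it into at most $4\sqrt L+1$ arcs, each with at most $q=\lceil\sqrt L\rceil$ points. Let

$$R=\lceil(M/2-L+t)^+\rceil.$$

For an arc $I$, let $J_I$ be the union of the arcs at cyclic distance at most $R$ from $I$, including $I$ itself. Then $|J_I|\le2R+3q$. Put $S_I=I\cup([M]\setminus J_I)$. Ask the following:

- (a) the pair questions along the graph of Lemma 6.2, with $b=M$;
- (b) the pair questions $\{k,j\}$ with $k\in I$ and $j\in J_I\setminus\{k\}$, for every arc $I$;
- (c) the majority question on $S_I$, for every arc $I$.

By (a), $\lambda$ equals a constant $c$ on a set $G\subset A$ with $|G|>L-t$. Let $k\in A$ lie in the arc $I$. If $G$ meets $J_I$, then either $k\in G$ or (b) pairs $k$ with a member of $G$. In both cases $\lambda_k=c$.

Otherwise $G\subset S_I$ and $J_I\ne[M]$. The set $J_I$ contains all points within distance $R$ of $I$. As these do not exhaust the cycle, there are $|I|+2R$ of them. Therefore

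$$|S_I|\le M-2R\le2(L-t)<2|G|.$$

Since $k\in A\cap S_I$, Lemma 6.1 gives $\lambda_k=c$. The questionnaire is thus $L$-identifying.

It remains to count the numbers asked of one type. Part (a) takes at most $\frac{32}{3}\sqrt L+2$. The relation in (b) is symmetric, so (b) takes at most

$$2R+3q\le(M-2L)^++15\sqrt L+5.$$

Part (c) takes at most $8\sqrt L+2$. The total is at most $(M-2L)^++34\sqrt L+9\le(M-2L)^++36\sqrt L$.

*Case 2: $M>4L$.* Split the types into blocks with sizes between $2L$ and $4L$. Within each block, use the construction of Case 1 with the block in place of $[M]$. In addition, ask all pair questions between different blocks.

If $A$ lies in one block, the argument of Case 1 applies unchanged. If $A$ meets two or more blocks, the pair questions between blocks connect it. Either way, $\lambda$ is constant on $A$. A type in a block of size $b$ is asked for at most

$$(M-b)+(b-2L)+36\sqrt L=M-2L+36\sqrt L$$

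numbers. ∎

## 7 Appendix B: Lower bounds

We use two standard facts from topology; see, e.g., Deimling (1985, Chapter 1).

- **Borsuk–Ulam theorem.** If $d<n$, every continuous map from the unit sphere of an $n$-dimensional normed space to $\mathbb R^d$ takes equal values at some pair $v,-v$.
- **Stable invariance of domain.** Let $g$ be a continuous injection of a closed ball of $\mathbb R^n$ into $\mathbb R^n$. There is a nonempty open set contained in the image of every continuous map that is uniformly close enough to $g$. This holds because $g$ has nonzero Brouwer degree at the image of the center.

**Proof of Theorem 3.2:** Put $n=\min\{M-1,M-2L+2\}$, so that $n>d\ge0$.

*Step 1: A sphere of splits.* Let

$$W=\Big\{v\in\mathbb R^{M-1}:\ \sum_jv_j\,j^{\,i}=0\ \text{ for }0\le i\le2L-4\Big\}.$$

There are no constraints if $L=1$. By the Vandermonde determinant, $\dim W=n$.

Every nonzero $v\in W$ has at least $L-1$ positive coordinates. This is Gale's lemma, and we recall the proof. Suppose $L\ge2$ and $v$ has at most $L-2$ positive coordinates. The polynomial $g(y)=\prod_{j:v_j>0}(y-j)^2$ has degree at most $2L-4$, so $\sum_jv_jg(j)=0$. It follows that $v$ has no negative coordinate. Since $\sum_jv_j=0$, we get $v=0$.

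Let $\Sigma=\{v\in W:\max_j|v_j|=1\}$. By compactness, there is $\delta\in(0,1)$ such that every $v\in\Sigma$ has at least $L-1$ coordinates greater than $\delta$.

*Step 2: Two mixtures that type $M$ describes identically.* Let $\tau$ be uniform on $(0,\delta)$, and let $c_1,\dots,c_{M-1}$ be uniform on $\{1,3\}$, all independent. For $v\in\Sigma$, let $\mu_v$ be the law of the state

$$X_j=\frac{c_j}{12M}\mathbf 1\{v_j>\tau\}\quad(j<M),\qquad X_M=1-\sum_{j<M}X_j.$$

These states have at least $L$ positive coordinates, and $X_M>3/4$. They belong to a finite set that does not depend on $v$, and their probabilities are continuous in $v$.

Put $Q_v=\frac34\mu_v+\frac14\mu_{-v}$, and let $\zeta_v$ be the posterior of type $M$ under $Q_v$. The map $v\mapsto\Gamma_M(\zeta_v)$ is continuous. By the Borsuk–Ulam theorem, there is $v\in\Sigma$ with

$$\Gamma_M(\zeta_v)=\Gamma_M(\zeta_{-v}).$$

Replacing $v$ by $-v$ if necessary, we may fix an index $j$ with $v_j=1$.

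*Step 3: Two admissible priors.* Types $l$ with $v_l=0$ do not yet occur. If there are any, let $Z=\{l<M:v_l\ge0\}$, which has at least $L$ elements. Let $\nu$ be uniform on $|Z|$ linearly independent states with support $Z$. If there are no such types, put $\nu=0$.

For small $\eta>0$, let $P$ and $\tilde P$ be the normalizations of

$$\tfrac34(\mu_v+\eta\nu)+\tfrac14\mu_{-v}\qquad\text{and}\qquad\tfrac14(\mu_v+\eta\nu)+\tfrac34\mu_{-v}.$$

A type $l<M$ occurs only in the component $\mu_v+\eta\nu$ if $v_l\ge0$, and only in $\mu_{-v}$ if $v_l<0$. His posterior is therefore the same under both priors. Type $M$ does not occur in $\nu$, so his posteriors are $\zeta_v$ and $\zeta_{-v}$. Thus each type has the same honest response under $P$ and $\tilde P$.

All types have positive probability. We check that no two coordinates $X_k,X_l$ are proportional. First let $k,l<M$.

- If $v_k$ and $v_l$ are nonzero and of the same sign, this follows from the independence of $c_k$ and $c_l$.
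- If exactly one of them is negative, the two types never occur together.
- In the remaining case both types lie in $Z$ and $\nu\ne0$, and the states of $\nu$ span $\mathbb R^Z$.

Now let $k=M$. If $v_l=0$, the two types never occur together. If $v_l\ne0$, then $X_l$ takes two positive values with ratio $3$ in states where $3/4<X_M\le1$. Hence $P,\tilde P\in\mathcal P_L$.

*Step 4: The rankings differ.* By (2.1), the posteriors of a state $x$ are ordered as the ratios $x_k/s_k$. Let $H$ be the set of states of $\mu_v$ with $x_j=1/(12M)$. Then $Q_v(H)=3/8$ and $Q_{-v}(H)=1/8$.

On $H$, the ratio $x_j/s_j$ equals $2/3$ under $Q_v$ and $2$ under $Q_{-v}$. Under both, $x_M/s_M$ lies between $3/4$ and $4/3$. So for small $\eta$, throughout $H$, type $j$ ranks strictly below type $M$ under $P$ and strictly above type $M$ under $\tilde P$.

Conditional on $H$, the responses have the same law under both priors, and both types almost surely appear. The conditional misranking probabilities $e$ and $\tilde e$ of any procedure therefore satisfy $e+\tilde e\ge1$. This gives

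$$\max\{3e/8,\ \tilde e/8\}\ge3/32>1/11.$$

As $\eta\to0$, $P(H)\to3/8$ and $\tilde P(H)\to1/8$. A sufficiently small $\eta$, independent of the procedure, completes the proof. ∎

**Proof of the lower bounds in Theorem 3.1 (i) and (ii):** The payoffs (2.2) never misrank. Theorem 3.2 therefore gives $d(M,1)\ge M-1$, and $d(M,L)\ge M-2L+2$ for $L\ge2$.

For $L=M$, take $M$ linearly independent states with full support. Two different positive probability vectors on these states give priors in $\mathcal P_M$ with different type probabilities. By Lemma 2.1, length zero is impossible. ∎

**Proof of the lower bound in Theorem 3.1 (iv):** Since $\mathcal P_{M-1}\subset\mathcal P_L$, it is enough to rule out an implementation of length one on $\mathcal P_{M-1}$. Suppose there is one.

*Step 1: A family of priors.* For each $l\in[M]$, fix $M-1$ linearly independent states with support $[M]\setminus\{l\}$, and give them weights $w^l\in(0,\infty)^{M-1}$. After normalization, $w=(w^1,\dots,w^M)$ is a prior. Because $M\ge3$, any two types belong to one of these supports, and linear independence makes their posteriors distinct. So the prior is in $\mathcal P_{M-1}$.

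Let $\gamma_k(w)$ be the honest number of type $k$, and let $\sigma_k(w)$ be the weighted sum of $x_k$ over the states, without normalization. Both are continuous, and neither depends on $w^k$. For $\theta>0$,

$$\gamma_k(\theta w)=\gamma_k(w),\qquad\sigma_k(\theta w)=\theta\sigma_k(w).\tag{7.1}$$

Write $\gamma_{-l}$ for the vector $\gamma=(\gamma_1,\dots,\gamma_M)$ without coordinate $l$. Lemma 2.1 gives

$$\gamma_{-l}(w)\ \text{ determines }\ \sigma_k(w)/\sigma_j(w)\quad\text{whenever }l\notin\{k,j\}.\tag{7.2}$$

*Step 2: The image of $\gamma$ contains an open box.* By (7.2), $\gamma$ determines all the ratios $\sigma_k/\sigma_j$. These vary with $w$, so some coordinate of $\gamma$, say $\gamma_1$, is not constant. It is a function of $u=(w^2,\dots,w^M)$. By connectedness, it fails to be locally constant at some point $u_0$.

The map $w^1\mapsto\gamma_{-1}(w^1,u_0)\in\mathbb R^{M-1}$ is injective. Indeed, $\gamma_1$ and $\sigma_1$ are fixed, so $\gamma_{-1}$ determines $\sigma_2,\dots,\sigma_M$. These determine $w^1$, by linear independence.

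By stable invariance of domain, a fixed nonempty open set lies in the image of $\gamma_{-1}(\cdot,u)$ for all $u$ in a small ball around $u_0$. On that ball, $\gamma_1$ takes all values in a nondegenerate interval. Hence the image of $\gamma$ contains an open box $\Pi\subset\mathbb R^M$.

*Step 3: A contradiction.* Change the coordinates of a point $y\in\Pi$ one at a time. By (7.2), the ratio $\sigma_k/\sigma_j$ is a function $\phi_{kj}(y_k,y_j)$ of those two coordinates alone. Clearly $\phi_{kj}\phi_{jl}=\phi_{kl}$.

Choose $w_0$ with $y^0=\gamma(w_0)\in\Pi$, and define

$$g_k(y_k)=\frac{\phi_{kl}(y_k,y^0_l)}{\phi_{kl}(y^0_k,y^0_l)}.$$

By the product identity, $g_k$ does not depend on the choice of $l\ne k$. Using the same identity with a third index $l$, we obtain

$$\phi_{kj}(y_k,y_j)=\phi_{kj}(y^0_k,y^0_j)\,\frac{g_k(y_k)}{g_j(y_j)}.$$

Consequently, for $w$ in a small box around $w_0$, the number

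$$c(w)=\frac{\sigma_k(w)}{\sigma_k(w_0)\,g_k(\gamma_k(w))}$$

is the same for every $k$. The $k$-th expression for $c$ does not depend on $w^k$, so $c$ is constant on the box. But (7.1) gives $c(\theta w_0)=\theta$ for $\theta$ near $1$, a contradiction. ∎
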